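\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}

\title{SCLayer: A Differentiable $\ell_1$ Optimization Layer\\ That Beats $1/k^2$ at Linear Cost per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Differentiable Frank-Wolfe Layer (DFWLayer) minimizes a smooth convex function over a weighted $\ell_1$ ball in $\R^n$ with $O(n)$ arithmetic per gradient. Its error bound after $k$ steps is $O(1/k)$ plus an assumed softmax error. Accelerated methods reach $O(1/k^2)$ at the same cost. Recent methods approach the optimal order $1/k^3$, but solve expensive subproblems for every gradient. This paper introduces the Sparse-Cut Layer (SCLayer), whose error is $O(k^{-3}+n^{-1/4}k^{-9/4})$ with $O(n)$ arithmetic per gradient on average. The bound improves on $1/k^2$ by a power of $k$ in every dimension. For $n\ge k^3$ it is optimal and needs only $O(n)$ memory. The layer is deterministic, always feasible, and locally Lipschitz in its parameters.
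\end{abstract}

\section{Introduction \& Related Work}

An optimization layer lets a neural network output the solution of a constrained problem \citep{amos2017,agrawal2019}. Such a layer should be accurate, cheap to evaluate, and differentiable. For $\ell_1$ constraints, \citet{liu2023} obtain DFWLayer by unrolling the Frank-Wolfe method with a softmax in place of the vertex search. For an $L$-smooth objective on a region of diameter $M$, their main theorem bounds the gap after $k$ steps by $\delta(\tau_k)+5LM^2/(2k+4)$, where $\delta(\tau_k)$ is an assumed bound on the softmax error at temperature $\tau_k$.

In this study, we keep the problem class and the $O(n)$ cost per gradient, remove that assumption, and improve the rate by up to two powers of $k$. No preset temperature schedule can do this for DFWLayer (Remark~\ref{rem:dfw}), so we change the layer. SCLayer runs blocks of accelerated steps and turns each unsuccessful block into a sparse cutting plane. It processes a cut with one explicit Newton-type step on a dual potential. It never deletes a cut, and all its decisions are continuous in the data.

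As for related work, the best rate we know for $k\le n$ with $O(n)$ work per gradient is the accelerated $O(LM^2/k^2)$ \citep{nesterov1983,auslender2006}. The lower bound of \citet{guzman2015} is of order $LM^2/k^3$. \citet{ouyang2026} matched it for quadratics, assuming exact solutions of subproblems. \citet{martinez2026} and \citet{loginov2026} matched it up to logarithms for all smooth convex functions, using randomized polynomial-time computations of centers of localization sets. The latter paper solves many linear programs per center and leaves competitive running time as an open problem. The exponent three is thus known. Our contribution is to pass exponent two, and to reach three in high dimension, with linear work and a differentiable output.

Several ingredients are borrowed. Balancing descent steps against cuts is the strategy of \citet{martinez2026} and \citet{loginov2026}, and goes back to bundle methods. Log-determinant potentials for cutting planes are due to \citet{vaidya1996}. Regularized versions appear in \citet{lee2015} and in \citet{obozov2026}, who also use convexity in logarithmic weights and comparison at a point with a margin. Our weights are truncated Lewis weights, in the spirit of \citet{lee2014}, computed by the iteration of \citet{cohen2015}.

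\section{Methodology}\label{sec:method}

We study $\min_{x\in\C}f(x;\theta)$ with $\C=\{x\in\R^n:\|w\circ x\|_1\le t\}$, where $t>0$ and all $w_i\ne0$. Unmarked norms are Euclidean. The diameter of $\C$ is $M=2R$ with $R=t/\min_i|w_i|$, and $\|x\|_1\le R$ on $\C$. Let $x^\ast$ be a minimizer and $h(x)=f(x)-f(x^\ast)$. An oracle call returns $f$ and $\nabla_xf$ at one point. All other work is counted in exact real operations, including comparisons and square roots.

The basic step keeps the Frank-Wolfe averaging and softens the vertex by a quadratic term with temperature $\tau_i$:
\begin{equation}\label{eq:step}
\begin{aligned}
\tilde x_i&=(1-\gamma_i)x_i+\gamma_is_i,\\
s_{i+1}&=\arg\min_{s\in\C}\ \langle\nabla f(\tilde x_i),s\rangle+\tfrac{\tau_i}{2}\|s-s_i\|^2,\\
x_{i+1}&=(1-\gamma_i)x_i+\gamma_is_{i+1}.
\end{aligned}
\end{equation}
This is the accelerated step of \citet{auslender2006}. Its second line is a Euclidean projection $\Pi_\C$, the analogue of sparsemax \citep{martins2016}. On a weighted $\ell_1$ ball it takes $O(n)$ operations \citep{brucker1984}, as a softmax does.

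SCLayer differs from an accelerated method in how it chooses $s_0$ for each block of steps. A block either decreases $f$ enough or yields a halfspace that separates its proposed starting point from $x^\ast$ with margin $R/m$. Because $\|x^\ast\|_1\le R$, the normal can be thresholded to $O(m^2)$ nonzero entries. Our routine for proposing starting points receives only $O(m)$ such cuts and spends $O(n+m^3)$ operations on each. The integer $m$ trades arithmetic for accuracy.

\begin{thm}\label{thm:gap}
Let $f$ be convex and $L$-smooth on $\C$. For any integers $1\le m\le k$, the block length and the number of stages of SCLayer can be chosen, depending only on $k$ and $m$, so that the following hold.
\begin{enumerate}
\item[(i)] The layer makes at most $k$ oracle calls, all in $\C$, and returns $\hat x_k\in\C$ with
\begin{equation}\label{eq:main}
h(\hat x_k)\le\frac{c_0LM^2}{mk^2},
\end{equation}
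where $c_0$ is an absolute constant.
\item[(ii)] Its forward pass takes $O(nk+m^4)$ operations and $O(n+m^3)$ memory.
\item[(iii)] Suppose that the hypotheses hold for all $\theta$ in an open set $\Theta$, and that $f$ and $\nabla_xf$ are locally Lipschitz in $(x,\theta)$. Then $\theta\mapsto\hat x_k$ is locally Lipschitz, hence differentiable almost everywhere. If every $f(\cdot;\theta)$ is also $\alpha$-strongly convex, then for every compactly supported $\varphi\in C^1(\Theta)$,
\[
\Big\|\int\varphi\,\Big(\frac{\partial\hat x_k}{\partial\theta}-\frac{\partial x^\ast}{\partial\theta}\Big)d\theta\Big\|_F
\le\sqrt{\frac{2c_0LM^2}{\alpha mk^2}}\int\|\nabla\varphi\|\,d\theta .
\]
\end{enumerate}
In particular, for $m=\lfloor\min\{k,(nk)^{1/4}\}\rfloor$ the layer takes $O(nk)$ operations and
\begin{equation}\label{eq:linear}
h(\hat x_k)\le 2c_0LM^2\Big(\frac1{k^3}+\frac1{n^{1/4}k^{9/4}}\Big).
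\end{equation}
\end{thm}

The layer is specified in Appendix~\ref{sec:alg}, and the theorem is proved in Appendix~\ref{sec:thm}.

\section{Comparison of Results}

Our results are theoretical, so Table~\ref{tab:rates} compares guarantees. With $O(nk)$ operations, \eqref{eq:linear} gives the order $k^{-9/4}$ in every dimension, $k^{-5/2}$ for $n\ge k$, and $k^{-3}$ for $n\ge k^3$. The last of these is optimal: on the unweighted ball with $n\ge k+1$, every deterministic method has worst-case gap at least $LR^2/(16(k+1)^3)$ \citep[Theorem~1]{loginov2026}. In that regime SCLayer has the optimal error, up to a constant, within a constant multiple of the time needed to read its gradients.

\begin{table}[htbp]
\centering
\caption{Order of the gap after $k$ oracle calls when $LM^2=1$, and total work outside the oracle.}\label{tab:rates}
\begin{tabular}{l|c|c}
\hline
Method & Gap & Work\\
\hline
DFWLayer \citep{liu2023} & $\delta(\tau_k)+k^{-1}$ & $O(nk)$\\
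Accelerated gradient & $k^{-2}$ & $O(nk)$\\
\citet{ouyang2026}, quadratics only & $k^{-3}$ & exact subproblems\\
\citet{martinez2026} & $\tilde O(k^{-3})$ & randomized polynomial\\
\citet{loginov2026} & $k^{-3}\log(2k)\log(2n)$ & randomized polynomial\\
\hline
SCLayer, $m=k$ & $k^{-3}$ & $O(nk+k^4)$\\
SCLayer, $m$ as in \eqref{eq:linear} & $k^{-3}+n^{-1/4}k^{-9/4}$ & $O(nk)$\\
\hline
\end{tabular}
\end{table}

If an oracle call costs $O(n)$, as for sparse quadratic programs, and $LM^2=1$, the total time to reach a gap $\varepsilon\le1$ is $O(n\varepsilon^{-1/3}+n^{8/9}\varepsilon^{-4/9})$. The bound for accelerated gradient is $O(n\varepsilon^{-1/2})$.

\section{Conclusions}

A differentiable layer for $\ell_1$ constraints can have the average cost per step of DFWLayer and still beat the accelerated rate. Three limitations remain. First, the constants are very large (the proof gives $c_0=3\cdot10^{16}$) and we ran no experiments, so the improvement is asymptotic. Second, the Jacobian guarantee concerns local averages, and we prove no pointwise bound. Third, we obtain the rate $k^{-3}$ at linear cost only for $n\ge k^3$, and do not know whether this is possible for all $n\ge k$.

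\appendix
\section{Appendix}
\subsection{Algorithm Details}\label{sec:alg}

Write $\clip(a)=\min\{1,a_+\}$, and let $\soft_\kappa(a)=\operatorname{sign}(a)(|a|-\kappa)_+$ act coordinatewise. Algorithm~\ref{alg:layer} gives the layer.

\begin{algorithm}[h]
\caption{Sparse-Cut Layer}\label{alg:layer}
\textbf{Input}: $\theta$.\quad \textbf{Parameter}: $w,t,L$, a block length $b\ge1$, a power of two $\bar m\ge1$.\\
\textbf{Output}: the final value of $x$.
\begin{algorithmic}[1]
\STATE \textbf{Forward:} Run $b$ steps \eqref{eq:step} from $x_0=s_0=0$ with $\gamma_i=\frac2{i+2}$ and $\tau_i=L\gamma_i$. Set $x=x_b$.
\FOR{each stage $\mu=2,4,\dots,\bar m$ (none if $\bar m=1$)}
\STATE Set $\rho=R/\mu$ and $\varepsilon_\mu=3LR^2/(\mu^3b^2)$.
\STATE Start the cut routine afresh with $S=3\mu$ and $T=26000\mu$.
\FOR{$T$ rounds}
\STATE $z\leftarrow\textsc{Propose}$, and $\tilde z\leftarrow\rho z/3$.
\STATE Run $b$ steps \eqref{eq:step} from $x_0=x$, $s_0=\Pi_\C(\tilde z)$ with $\gamma_i=\frac1{\mu b+i+1}$ and $\tau_i=\frac L{\mu b}$.
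\STATE $\xi\leftarrow4(\mu+1)(f(x)-f(x_b))/\varepsilon_\mu$.
\STATE $d\leftarrow\tilde z-\soft_{R/\mu^2}(s_b)$, and $v\leftarrow2\rho d/(\rho^2+\|d\|^2)$.
\STATE Call $\textsc{Update}(v,\clip(2-\xi))$, and set $x\leftarrow x+\clip(\xi)(x_b-x)$.
\ENDFOR
\ENDFOR
\STATE \textbf{Backward:} Differentiate the unrolled computation with respect to $\theta$.
\end{algorithmic}
\end{algorithm}

\paragraph{State of the cut routine.}
In each round the routine proposes $z\in\R^n$ and receives a normal $v$ with $\|v\|\le1$ and a weight $c\in[0,1]$. It stores a matrix $V$ whose rows are the past normals $v_j$, the offsets $\beta_j=\langle v_j,z_j\rangle$, and multipliers $y_j\ge0$. Initially there are no rows; empty sums are $0$ and empty determinants are $1$. The vector $u=-V^\top y$ will stay in $(-3,3)^n$. For $|a|<3$ define
\[
\zeta(a)=1-(|a|-2)_+^2,\qquad \ell(a)=-2\log\zeta(a),
\]
and put
\[
\Psi(u)=\sum_i(|u_i|-1)_+^2,\qquad D=\diag\big(\zeta(u_i)^{-2}\big),\qquad \Gamma=I+VDV^\top .
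\]
Thus $D\succeq I$ and $\log D_{ii}=\ell(u_i)$. The derivative $\ell'$ is locally Lipschitz, and $0\le\ell''\le8\zeta^{-2}$ almost everywhere. Fix $\nu=1/200$. For row weights $\omega_j\in[\nu,1]$ define
\begin{equation}\label{eq:mat}
\begin{gathered}
P=\diag(y_j^2/\omega_j),\qquad H=(\Gamma^{-1}+P)^{-1},\qquad K=P-PHP,\\
\sigma_j=P_{jj}H_{jj},\qquad \kappa_i=D_{ii}(V^\top KV)_{ii}.
\end{gathered}
\end{equation}

\paragraph{\textsc{Propose}.}
Start from $\omega_j=\nu$ for all $j$, and apply the map
\[
F(\omega)_j=\max\Big\{\nu,\ y_j\sqrt{H_{jj}(\omega)}\Big\}
\]
$J=\lceil2\log_2T\rceil+7$ times. With \eqref{eq:mat} evaluated at the resulting $\omega$, set
\[
\bar z_i=2\soft_1(u_i)+(1-\kappa_i)\ell'(u_i),\qquad
g_j=\langle v_j,\bar z\rangle-\beta_j+\frac{2y_jH_{jj}}{\omega_j},
\]
and return $z=\bar z-(D-I)V^\top Kg$.

\paragraph{\textsc{Update}$(v,c)$.}
Using the same quantities, compute
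\[
q=VDv,\qquad N=\sqrt{1+v^\top Dv-q^\top Kq},\qquad r=\sqrt{g^\top Kg},
\]
\[
\lambda=\frac1{\max\{12,\ r/(2\nu)\}},\qquad \eta=\nu c,\qquad a=\frac\eta N,\qquad \chi=\clip\big(3S+2-\Psi(u)\big).
\]
Add $\Delta y=\chi K(\lambda g-aq)$ to $y$. Then append the row $v$ with offset $\langle v,z\rangle$ and multiplier $\chi a$.

\subsection{Theoretical Results}\label{sec:thm}

We first recall the standard estimate for a block of steps. We then analyze the cut routine, and finally combine the two.

\begin{lem}\label{lem:block}
After line 1 of Algorithm~\ref{alg:layer}, $h(x)\le2LR^2/(b+1)^2$. Every block in stage $\mu$ satisfies
\begin{equation}\label{eq:block}
(\mu+1)h(x_b)-\mu h(x_0)\le\frac{L}{2\mu b^2}\big(\|x^\ast-\tilde z\|^2-\|x^\ast-s_b\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $l\le f$ be the linearization of $f$ at $\tilde x_i$. We have $x_{i+1}-\tilde x_i=\gamma_i(s_{i+1}-s_i)$ and $\tau_i\ge L\gamma_i$. Smoothness, followed by strong convexity of the problem defining $s_{i+1}$, gives
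\begin{align*}
f(x_{i+1})&\le(1-\gamma_i)l(x_i)+\gamma_i\big[l(s_{i+1})+\tfrac{\tau_i}2\|s_{i+1}-s_i\|^2\big]\\
&\le(1-\gamma_i)f(x_i)+\gamma_if(x^\ast)+\tfrac{\gamma_i\tau_i}2\big(\|x^\ast-s_i\|^2-\|x^\ast-s_{i+1}\|^2\big).
\end{align*}
Subtract $f(x^\ast)$. For line 1, divide by $\gamma_i^2$ and sum, using $\gamma_0=1$, $(1-\gamma_i)/\gamma_i^2\le1/\gamma_{i-1}^2$ and $\|x^\ast\|\le R$. In stage $\mu$, divide by $b\gamma_i$ and sum, using $\|x^\ast-s_0\|\le\|x^\ast-\tilde z\|$.
\end{proof}

For the next lemma, let $B=\{j:y_j>0\}$ and let $P^\dagger$ be the pseudoinverse of $P$. Appending the row $v$ to $V$, with $D$ fixed, turns $\Gamma$ into
\[
\widehat\Gamma=\begin{pmatrix}\Gamma&q\\q^\top&1+v^\top Dv\end{pmatrix}\succeq I .
\]

\begin{lem}\label{lem:det}
(a) The determinant $\det(I+P\Gamma)$ is a polynomial with nonnegative coefficients in the variables $P_{jj}$ and $D_{ii}$, and is affine in each of them. Moreover $\sigma_j,\kappa_i\in[0,1]$. If $P^+\succeq0$ is diagonal with the same support as $P$, $D^+\succ0$ is diagonal, and $\Gamma^+=I+VD^+V^\top$, then
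\begin{equation}\label{eq:tangent}
\log\frac{\det(I+P^+\Gamma^+)}{\det(I+P\Gamma)}\ge\sum_{j\in B}\sigma_j\log\frac{P^+_{jj}}{P_{jj}}+\sum_i\kappa_i\log\frac{D^+_{ii}}{D_{ii}} .
\end{equation}
(b) The matrix $K\succeq0$ vanishes outside $B\times B$, and $K=KP^\dagger K+K\Gamma K$.

(c) For $p\ge0$, $\det(I+\diag(P,p)\widehat\Gamma)=(1+pN^2)\det(I+P\Gamma)$. Also
\begin{equation}\label{eq:N}
N^2=\min_{\operatorname{supp}e\subseteq B}\ \Big\{e^\top P^\dagger e+(e,1)^\top\widehat\Gamma(e,1)\Big\}\ge1 .
\end{equation}
\end{lem}

\begin{proof}
The definitions give $H=\Gamma(I+P\Gamma)^{-1}$ and
\[
K=(I+P\Gamma)^{-1}P=P^{1/2}(I+P^{1/2}\Gamma P^{1/2})^{-1}P^{1/2}.
\]
For (a), expand the determinant in principal minors and apply Cauchy--Binet to $\Gamma=[I\ V]\diag(I,D)[I\ V]^\top$. This gives the stated polynomial. Its logarithm is a log-sum-exp function of the variables $\log P_{jj}$ ($j\in B$) and $\log D_{ii}$. Hence it is convex in them, with partial derivatives in $[0,1]$. By Jacobi's formula these derivatives are $\sigma_j$ and $\kappa_i$, and \eqref{eq:tangent} is the tangent inequality. For $j\notin B$, $\sigma_j=0$.

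The formula for $K$ shows that $K_{BB}=(P_{BB}^{-1}+\Gamma_{BB})^{-1}$ and that all other entries vanish. This proves (b). It also proves the identity in \eqref{eq:N}, with minimizer $e=-Kq$, and the inequality follows from $\widehat\Gamma\succeq I$. The determinant identity is the Schur complement formula.
\end{proof}

\begin{lem}\label{lem:weights}
The weights computed by \textsc{Propose} lie in $[\nu,1]$ and satisfy $\sigma_j\le2\omega_j$. For all $\omega^+_j\in[\nu,1]$,
\[
\sum_j(\omega_j-\sigma_j)\log(\omega_j^+/\omega_j)\ge-1/T .
\]
\end{lem}

\begin{proof}
Since $y_j^2H_{jj}=\omega_j\sigma_j\le1$, the map $F$ keeps the weights in $[\nu,1]$. If $\omega\le\omega'\le A\omega$ coordinatewise, then $H(\omega)\preceq H(\omega')\preceq AH(\omega)$, and so $F(\omega)\le F(\omega')\le\sqrt A\,F(\omega)$. Initially $\omega\le F(\omega)\le\omega/\nu$. By induction, the final weights satisfy
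\[
\omega\le F(\omega)\le\sqrt{1+\epsilon}\,\omega,\qquad\text{where }1+\epsilon=\nu^{-2^{1-J}} .
\]
Since $2^{-J}\le1/(128T^2)$, we have $\epsilon\le0.1/T^2$ and $\epsilon\log(1/\nu)\le1/T^2$.

Now $\sigma_j\le F(\omega)_j^2/\omega_j\le(1+\epsilon)\omega_j$. If $\omega_j>\nu$, then $F(\omega)_j=y_j\sqrt{H_{jj}}\ge\omega_j$, so also $\sigma_j\ge\omega_j$. If $\omega_j=\nu$, then $\log(\omega_j^+/\omega_j)\ge0$. In both cases the $j$th term is at least $-\epsilon\log(1/\nu)$, and there are at most $T$ terms.
\end{proof}

From now on a superscript $+$ marks a value after \textsc{Update}, and $\Delta u=u^+-u$. By Lemma~\ref{lem:det}(b) we may write $\Delta y_j=\delta_jy_j$, with $\delta_j=0$ for $j\notin B$.

\begin{lem}\label{lem:short}
For any inputs with $\|v\|\le1$ and $c\in[0,1]$, the routine maintains $y\ge0$ and $u\in(-3,3)^n$. Each update satisfies
\begin{equation}\label{eq:short}
\sum_j\omega_j\delta_j^2+\sum_iD_{ii}(\Delta u_i)^2\le\lambda^2r^2+\eta^2\le5\nu^2 .
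\end{equation}
Moreover $|\delta_j|\le0.16$, and $\zeta^{-2}$ lies in $[D_{ii}/1.2,\,1.2D_{ii}]$ between $u_i$ and $u_i^+$. Every proposal has at most $T^2$ nonzero entries, and at most $(\sqrt{3S+2}+1)^2$ coordinates have $|u_i|>2$.
\end{lem}

\begin{proof}
Assume the two invariants before the update. Let $e=K(\lambda g-aq)$. The left side of \eqref{eq:short} is at most $\chi^2$ times $e^\top P^\dagger e+(e,a)^\top\widehat\Gamma(e,a)$. By Lemma~\ref{lem:det}(b), the latter quantity equals
\[
(\lambda g-aq)^\top K(\lambda g-aq)+2aq^\top K(\lambda g-aq)+a^2(1+v^\top Dv)=\lambda^2r^2+a^2N^2 .
\]
Since $\lambda r\le2\nu$ and $aN=\eta\le\nu$, this proves \eqref{eq:short}.

It follows that $|\delta_j|\le\sqrt{5\nu}<0.16$. So positive multipliers stay positive, and zero multipliers stay zero. It also follows that $|\Delta u_i|\le3\nu\zeta(u_i)$. As $\zeta(u_i)\le2(3-|u_i|)$, we get $|u_i^+|<3$. The function $\zeta$ is $2$-Lipschitz, so it changes by at most $0.03\,\zeta(u_i)$ along the step. This gives the bounds on $\zeta^{-2}$.

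Finally, $\|\Delta u\|\le1$, so $\|u\|\le T$. A proposal is supported on $\{i:|u_i|>1\}$, which has at most $T^2$ elements. The function $\sqrt\Psi$ is the distance to $[-1,1]^n$, and $u$ moves only if $\Psi(u)<3S+2$. Hence $\sqrt{\Psi(u)}\le\sqrt{3S+2}+1$ at all times. Each coordinate with $|u_i|>2$ contributes at least $1$ to $\Psi(u)$.
\end{proof}

We measure the progress of the routine by the potential
\[
G=-\langle\beta,y\rangle-\Psi(u)-\sum_i\ell(u_i)+\Lambda,
\]
where
\[
\Lambda=\min_{\omega_j\in[\nu,1]}\Big\{\sum_j(\omega_j-\nu)+\log\det\big(I+P(\omega)\Gamma\big)\Big\}.
\]
Initially $G=0$. The next lemma holds at every state, however far $y$ is from maximizing $G$. This is why one step per cut suffices.

\begin{lem}\label{lem:progress}
If $\chi=1$, then $G^+-G\ge c^2/2500-1/T$.
\end{lem}

\begin{proof}
Sums over $j$ run over the old rows, and $\omega$ denotes the weights computed by \textsc{Propose}.

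\emph{The change in $\Lambda$.}
Let $(\omega^+,\omega_{\rm new})$ attain $\Lambda^+$, and put $\pi_j=\omega_j^+/\omega_j$. On the old rows, $P^+_{jj}=P_{jj}(1+\delta_j)^2/\pi_j$. Let $N^+$ be given by \eqref{eq:N} with $P^+,D^+$ in place of $P,D$. By Lemma~\ref{lem:det}(c),
\[
\Lambda^+=\sum_j(\omega_j^+-\nu)+\log\det(I+P^+\Gamma^+)+(\omega_{\rm new}-\nu)+\log\Big(1+\frac{(aN^+)^2}{\omega_{\rm new}}\Big).
\]
Apply \eqref{eq:tangent}, and use that $\omega$ is feasible in the definition of $\Lambda$. This gives
\begin{equation}\label{eq:Lambda}
\Lambda^+-\Lambda\ge2\sum_j\sigma_j\log(1+\delta_j)+\sum_i\kappa_i\big(\ell(u_i^+)-\ell(u_i)\big)+\sum_j(\omega_j-\sigma_j)\log\pi_j+\Omega,
\end{equation}
where
\[
\Omega=\sum_j\omega_j(\pi_j-1-\log\pi_j)+(\omega_{\rm new}-\nu)+\log\Big(1+\frac{(aN^+)^2}{\omega_{\rm new}}\Big).
\]
The third sum in \eqref{eq:Lambda} is at least $-1/T$ by Lemma~\ref{lem:weights}.

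\emph{The gain from the new row.}
We claim that $\Omega\ge\eta^2/(7\nu)$. All terms of $\Omega$ are nonnegative. If some $\pi_j\le1/2$, or if $\omega_{\rm new}\ge2\nu$, then
\[
\Omega\ge\nu(\log2-\tfrac12)\ge\nu/7\ge\eta^2/(7\nu).
\]
Otherwise Lemma~\ref{lem:short} gives $P^+\preceq2(1.16)^2P\preceq3P$ and $D^+\succeq D/3$. Then $(N^+)^2\ge N^2/3$ by \eqref{eq:N}. Hence $\Omega\ge\log(1+\eta^2/(6\nu))\ge\eta^2/(7\nu)$, because $\eta^2/(6\nu)\le1/1200$.

\emph{The cost of the step.}
The function $(|\cdot|-1)_+^2+(1-\kappa_i)\ell(\cdot)$ has derivative $\bar z_i$ at $u_i$. Between $u_i$ and $u_i^+$ its second derivative is at most $2+9.6D_{ii}\le12D_{ii}$ almost everywhere. Therefore
\[
\Psi(u^+)-\Psi(u)+\sum_i(1-\kappa_i)\big(\ell(u_i^+)-\ell(u_i)\big)\le\langle\bar z,\Delta u\rangle+6\sum_iD_{ii}(\Delta u_i)^2 .
\]
Since $\log(1+\delta_j)\ge\delta_j-\delta_j^2$ and $\sigma_j\le2\omega_j$, we also have
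\[
2\sigma_j\log(1+\delta_j)\ge\frac{2y_jH_{jj}}{\omega_j}\Delta y_j-4\omega_j\delta_j^2 .
\]
The term $-\langle\beta,y\rangle$ changes by $-\langle\beta,\Delta y\rangle-a\langle v,z\rangle$, and $\Delta u=-V^\top\Delta y-av$. Combining these facts with \eqref{eq:Lambda}, \eqref{eq:short} and the definition of $g$ yields
\[
G^+-G\ge\langle g,\Delta y\rangle+a\langle v,\bar z-z\rangle-6(\lambda^2r^2+\eta^2)+\frac{\eta^2}{7\nu}-\frac1T .
\]

\emph{The linear terms.}
By the definitions of $\Delta y$, $q$ and $z$,
\[
\langle g,\Delta y\rangle+a\langle v,\bar z-z\rangle=\lambda r^2-a\langle v,V^\top Kg\rangle\ge\lambda r^2-\eta r .
\]
Here we used $a\le\eta$, $\|v\|\le1$ and $\|V^\top Kg\|^2\le g^\top K\Gamma Kg\le r^2$. Next, $\lambda\le1/12$ gives $6\lambda^2r^2\le\lambda r^2/2$. If $\lambda=1/12$, then $\lambda r^2/2-\eta r\ge-6\eta^2$. Otherwise $\lambda r=2\nu\ge2\eta$, and $\lambda r^2/2-\eta r\ge0$. In both cases
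\[
G^+-G\ge\Big(\frac{200}7-12\Big)\eta^2-\frac1T\ge16\nu^2c^2-\frac1T=\frac{c^2}{2500}-\frac1T.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cuts}
Suppose that $\|z^\ast\|_1\le S$, and that $\langle v_j,z_j-z^\ast\rangle\ge3$ in every round with $c_j>0$. Then $\sum_{j=1}^Tc_j^2\le2500(3S+1)$.
\end{lem}

\begin{proof}
We first bound $G$ from above. A multiplier $y_j$ is positive only if $c_j>0$. Hence
\[
-\langle\beta,y\rangle\le\langle u,z^\ast\rangle-3\|y\|_1\le3S-3\|y\|_1 .
\]
In the definition of $\Lambda$, take $\omega_j=\min\{1,\max\{\nu,y_j\}\}$. Then $\omega_j-\nu\le y_j$ and $1+2P_{jj}\le1+2y_j+2y_j^2\le\exp(2y_j)$. Lemma~\ref{lem:det}(a) with $D_{ii}\ge1$, followed by Hadamard's inequality, gives
\[
\det(I+P\Gamma)\le\det D\cdot\det\big(I+P(I+VV^\top)\big)\le\det D\cdot\prod_j(1+2P_{jj}).
\]
Thus $\Lambda\le3\|y\|_1+\sum_i\ell(u_i)$, and at all times
\begin{equation}\label{eq:upper}
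G\le3S-\Psi(u).
\end{equation}

Suppose that $\chi=1$ in all rounds before the current one. Then $G\ge-1$ by Lemma~\ref{lem:progress}, so $\Psi(u)\le3S+1$ by \eqref{eq:upper}, and $\chi=1$ in the current round too. By induction Lemma~\ref{lem:progress} applies in all $T$ rounds. At the end, $\sum_jc_j^2/2500-1\le G\le3S$.
\end{proof}

\begin{lem}\label{lem:stage}
If stage $\mu$ starts with $h(x)\le8\varepsilon_\mu$, then it ends with $h(x)\le\varepsilon_\mu$.
\end{lem}

\begin{proof}
The point $x$ moves toward $x_b$ only if $f(x_b)<f(x)$. By convexity, $h(x)$ never increases. Suppose that the claim fails, so that $h(x)>\varepsilon_\mu$ throughout the stage.

Consider a round with $c>0$, that is, with $\xi<2$. The left side of \eqref{eq:block} equals $h(x)-\xi\varepsilon_\mu/4\ge\varepsilon_\mu/2$. Hence
\[
\|x^\ast-\tilde z\|^2-\|x^\ast-s_b\|^2\ge3\rho^2 .
\]
Let $\bar s=\soft_{R/\mu^2}(s_b)$. Then $\|\bar s\|\le\|s_b\|$ and $\langle x^\ast,s_b-\bar s\rangle\le\|x^\ast\|_1R/\mu^2\le\rho^2$. Expanding the squares gives $\|x^\ast-\bar s\|^2\le\|x^\ast-s_b\|^2+2\rho^2$. With $d=\tilde z-\bar s$ we obtain
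\[
2\langle d,\tilde z-x^\ast\rangle-\|d\|^2=\|x^\ast-\tilde z\|^2-\|x^\ast-\bar s\|^2\ge\rho^2 .
\]
Therefore $\langle v,\tilde z-x^\ast\rangle\ge\rho$. Equivalently, $\langle v,z-z^\ast\rangle\ge3$ for $z^\ast=3x^\ast/\rho$, and $\|z^\ast\|_1\le3\mu=S$. Also $\|v\|\le1$ in every round, so Lemma~\ref{lem:cuts} applies.

Rounds with $\xi\le1$ have $c=1$. Their number is thus at most $2500(9\mu+1)\le25000\mu$. Each round with $\xi\ge1$ decreases $h(x)$ by at least $\varepsilon_\mu/(4(\mu+1))$. The total decrease is below $7\varepsilon_\mu$, so there are at most $28(\mu+1)\le56\mu$ such rounds. This contradicts $T=26000\mu$.
\end{proof}

These lemmas now give the main result.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{(i) Accuracy.}
All queries and the output are convex combinations of points of $\C$. By Lemma~\ref{lem:block}, line 1 gives $h(x)\le\varepsilon_1=3LR^2/b^2$. Since $\varepsilon_{\mu/2}=8\varepsilon_\mu$, Lemma~\ref{lem:stage} shows that the output has gap at most $3LR^2/(\bar m^3b^2)$. The number of oracle calls is at most
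\[
b+\sum_{\mu=2,4,\dots,\bar m}26000\mu(b+2)\le c_1\bar mb,\qquad c_1=156000 .
\]
If $k\ge c_1$, let $\bar m$ be the largest power of two not exceeding $\min\{m,k/c_1\}$, and let $b=\lfloor k/(c_1\bar m)\rfloor$. Then $c_1\bar mb\le k$, $\bar m\ge m/(2c_1)$ and $\bar mb\ge k/(2c_1)$. Since $R=M/2$ and $\frac34(2c_1)^3<3\cdot10^{16}$, this proves \eqref{eq:main} with $c_0=3\cdot10^{16}$. If $k<c_1$, take $\bar m=1$ and $b=k$. The layer then makes $k$ calls, and \eqref{eq:main} holds because $m<c_1$.

\emph{(ii) Work and memory.}
Consider a round of stage $\mu$. Its block costs $O(nb)$. The following counts use only Lemma~\ref{lem:short}, so they hold whether or not the cuts are valid.

The proposal has at most $T^2$ nonzero entries. The vector $\soft_{R/\mu^2}(s_b)$ has at most $\mu^2$, because $\|s_b\|_1\le R$. Hence each row of $V$ has $O(\mu^2)$ nonzero entries, and a product with $V$ or $V^\top$ costs $O(n+\mu^3)$. A round needs $O(1)$ such products, including one that extends the stored matrix $VV^\top$.

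The set $E=\{i:|u_i|>2\}$ has $O(\mu)$ elements, and $D_{ii}=1$ and $\ell'(u_i)=0$ outside $E$. One pass over $V$ extracts the columns $V_E$. We can then compute
\[
\Gamma=I+VV^\top+V_E(D_{EE}-I)V_E^\top
\]
in $O(\mu^3)$ operations. The values $\kappa_i$ are needed only for $i\in E$, and they cost $O(\mu^3)$ as well.

The weights need $O(\log\mu)$ inversions of positive definite matrices of order $O(\mu)$. Block inversion takes $O(\mu^{\log_27})$ operations \citep{strassen1969}; it needs no pivoting, since all leading blocks and Schur complements are positive definite. These inversions cost $O(\mu^3)$ in total. Classical inversion would multiply this term by $O(\log\mu)$.

A round therefore takes $O(nb+\mu^3)$ operations and $O(n+\mu^3)$ memory. Summing over the $O(\mu)$ rounds of each stage gives $O(n\bar mb+\bar m^4)=O(nk+m^4)$ operations.

\emph{(iii) Differentiability.}
The number of steps and the dimensions of all matrices are independent of $\theta$, and skipping zero entries does not change any value. Thus $\hat x_k$ is a fixed finite composition of the following maps:
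\begin{itemize}
\item $f$, $\nabla_xf$ and $\Pi_\C$;
\item sums, products, maxima and minima;
\item $\zeta^{-2}$ and $\ell'$ on $(-3,3)$;
\item inverses of positive definite matrices;
\item reciprocals and square roots of positive numbers.
\end{itemize}
For the last item, note that $\omega_j\ge\nu$, $H_{jj}>0$, $N\ge1$ and $\lambda=\max\{144,\,10^4g^\top Kg\}^{-1/2}$. Each of these maps is locally Lipschitz, and so is their composition. Rademacher's theorem gives differentiability almost everywhere.

Under strong convexity, adding the optimality conditions at $\theta$ and $\theta'$ gives
\[
\alpha\|x^\ast(\theta)-x^\ast(\theta')\|\le\|\nabla_xf(x^\ast(\theta);\theta)-\nabla_xf(x^\ast(\theta);\theta')\| .
\]
So $x^\ast$ is locally Lipschitz too. Integration by parts turns the integral in (iii) into $-\int(\hat x_k-x^\ast)\nabla\varphi^\top d\theta$. The stated bound follows from $\|\hat x_k-x^\ast\|^2\le2h(\hat x_k)/\alpha$ and \eqref{eq:main}.

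Finally, the choice $m=\lfloor\min\{k,(nk)^{1/4}\}\rfloor$ satisfies $m^4\le nk$ and $1/m\le2/k+2/(nk)^{1/4}$. This gives \eqref{eq:linear}.
\end{proof}

\begin{rem}\label{rem:dfw}
The sparsity argument of \citet{jaggi2013} shows that DFWLayer cannot beat the order $1/k$ with temperatures fixed in advance of $f$ and $L$. Take $n=2k$, all $w_i=1$, $\hat x_0=0$, and any step sizes in $[0,1]$. Let $f(x)=\frac L2\|x-x^\ast\|^2$, where $x_1^\ast>\dots>x_n^\ast>0$ sum to $R$ and are close to $R/n$.

As $L\to\infty$, the coordinates $i>j$ of the $j$th iterate tend to zero. Indeed, if this holds for some $j<k$, then $|\partial_{j+1}f|-|\partial_if|\to\infty$ at that iterate for every $i>j+1$. The softmax weight of each such coordinate then tends to zero, which proves the claim for $j+1$. Hence $h(\hat x_k)/L\ge\frac12\sum_{i>k}(x_i^\ast)^2-o(1)$, and the right side can be made arbitrarily close to $M^2/(32k)$.
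\end{rem}

\end{document}
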